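# Forgetting Personal Experience: When Does Risk Dominance Protect a Convention from One Rational Guy?

Claude

*Autonomous unpublished manuscript*

One rational player is added to a randomly matched population playing a 2×2 coordination game. The others best respond to weighted averages of their own experience, with weights that do not increase with age. In the limit of frequent meetings, risk dominance is the exact boundary between conventions he can and cannot overturn if and only if everyone uses the same weights and these form a geometrically infinitely divisible distribution. All log-convex weights qualify, and no weights of bounded support do. When the weights are common, the boundary lies between 1/2 and 2/3, and every value in that range occurs. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

## 1. INTRODUCTION

Models of learning usually assume that nobody tries to teach. Ellison (1997) tested this assumption by placing one patient rational player in a population whose other members learn from personal experience. Suppose that the population has settled on action $B$ in a coordination game, and that a player will try the better action $A$ only if he assigns it probability at least $\mu$. Under standard fictitious play, the rational player has a chance of moving everyone to $A$ when $\mu<1/2$ and none when $\mu>1/2$. The boundary is thus risk dominance. If players remember only a fixed number of recent encounters, the boundary moves to about $2/3$. Ellison observes that it depends on the learning rule, but does not say how.

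This paper asks which ways of weighting past experience make risk dominance the boundary. One might guess that $1/2$ belongs to players who never forget, and that any forgetting helps the manipulator. The guess is wrong. I allow each learner an arbitrary nonincreasing weighting of the past, called his *memory*, and let meetings be frequent relative to the speed of forgetting. The main theorem says that the boundary is never below $1/2$, and that it equals $1/2$ exactly when two conditions hold. All learners must have the same memory, and that memory must be *anchored*. Roughly, a memory is anchored if it could be implemented by someone who stores a blend of what he saw and what he already believed, with arbitrarily little weight on what he saw.

Exponential and power-law forgetting are anchored. With such a common memory and sufficiently frequent meetings, a strictly risk dominant convention makes myopic play optimal for every discount factor and every population of four or more. Linear decay and finite windows are not anchored. With those memories, or with any difference between two learners' memories, a sufficiently patient player profits from overturning some strictly risk dominant conventions. These results concern what can eventually happen. The sequences of matches that overturn a convention may be very rare, and I make no claim that the required patience is moderate.

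The remainder of the paper shows that the boundaries generated by common memories fill the interval $[1/2,2/3]$, so that Ellison's two numbers are the extremes. It also computes an exact boundary for some rules with infrequent meetings. For anchored memories, it finds the critical mass of converts and proves converses to Ellison's sufficient conditions for asymmetric games.

The closest results are Ellison's Propositions 4 and 5. The example in Section 3 and the upper bound in Section 5 adapt his arguments for the finite window. Exponential weighting has been studied by Cheung and Friedman (1997), Benaïm *et al.* (2009), and Aurell and Karreskog (2020). Schipper (2022) and Shah and Marden (2026) give general results on profitable deviations from learning rules. Centola *et al.* (2018) and Wyse and Foxall (2024) study tipping by committed minorities with finite memories. I know of no earlier characterization of the memories under which risk dominance is the boundary.

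The class of anchored memories is itself well known. Its members are the geometrically infinitely divisible laws of Klebanov *et al.* (1984), and are completely positive kernels in the sense of Clément and Nohel (1981).[^1] The contribution here is to show that this class answers the strategic question.

[^1]: Lemmas 1 and 2 below are versions of the link between positive resolvents and maximum principles that goes back to Hunt (1957). Alfonsi (2023) proves a closely related equivalence for kernels that preserve nonnegativity. Complete positivity also appears in Lee's (2026) study of price manipulation. I prove the versions that I need.

## 2. MODEL

There are $N\ge4$ players, with $N$ even. Players $1,\dots,n$, where $n=N-1$, are *learners*. Player $N$ is rational and has discount factor $\delta\in(0,1)$ per period. Period $k=0,1,\dots$ occupies the time interval $[kh,(k+1)h)$. In each period the players choose actions, are paired by an independent uniform random matching, and play the game below. Each observes only his own opponent's action.

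|   | $A$ | $B$ |
|---|---|---|
| $A$ | $a,a$ | $c,d$ |
| $B$ | $d,c$ | $b,b$ |

Assume $a>d$, $b>c$, and $a>b$, and put $\mu=(b-c)/(a-d+b-c)$. The inferior equilibrium $B$ is strictly risk dominant when $\mu>1/2$.

A *memory* is a nonincreasing probability density $w$ on $(0,\infty)$. Memories that agree almost everywhere are identified. Write $W(u)=\int_u^\infty w$. Let $o_i(t)$ be $1$ if learner $i$'s opponent at time $t$ plays $A$, and $0$ otherwise. The convention is initially $B$, so $o_i(t)=0$ for $t<0$. Learner $i$ has memory $w_i$ and belief

$$x_i(t)=(w_i*o_i)(t)=\int_0^\infty w_i(u)\,o_i(t-u)\,du .$$

He plays $A$ in period $k$ if and only if $x_i(kh)\ge\mu$, in which case I call him a *convert*. The uniform density on $(0,1)$ gives finite-window fictitious play, and $w(u)=e^{-u}$ gives exponentially weighted fictitious play.[^2]

[^2]: Standard fictitious play with $k_0$ initial observations is the memory $e^{-u}$ with periods of shrinking length, period $k$ beginning at time $\log(1+k/k_0)$.

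Let $\omega(h)=\max_i\int_0^h w_i$ be the largest weight given to one period. It vanishes as $h\to0$. Three elementary facts will be used throughout.

(F1) If $0\le f\le1$, then $w_i*f$ changes by at most $\omega(s)$ over an interval of length $s$. It does not fall on an interval where $f=1$, and does not rise on one where $f=0$. In particular, a convert who sees $A$ remains a convert.

(F2) For a fixed sequence of matchings, lowering $\mu$ or changing some observations from $B$ to $A$ can only enlarge the later sets of converts.

(F3) In a period with at most one convert, at most two learners see $A$. If two do, then a third learner is a convert.

The first fact follows from the identity

$$(w*f)(t+s)-(w*f)(t)=\int_0^s w(u)f(t+s-u)\,du-\int_0^\infty\big(w(u)-w(u+s)\big)f(t-u)\,du,$$

in which both integrals lie between $0$ and $\int_0^s w$. The second follows by induction. For the third, the two learners must be the partners of player $N$ and of the convert, so these two are not matched with each other.

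A *schedule* is a finite sequence of matchings during which player $N$ plays $A$. Say that $B$ can be *overturned* if some schedule ends with every learner a convert. Let $\mu_h$ be the supremum of the values of $\mu$ for which this is possible.

Suppose that $\mu<\mu_h$. By (F2), a schedule that overturns $B$ from the initial history does so from any history, and its matchings eventually occur with probability one. Always playing $A$ therefore converts everyone almost surely, and yields an average payoff that tends to $a$ as $\delta\to1$. Myopic play, which here means always playing $B$, yields $b$. So a sufficiently patient player will not be myopic.

## 3. MEMORY AND REBOUNDS: A SIMPLE EXAMPLE

Let $(a,b,c,d)=(12,11,0,3)$, so that $\mu=0.55$ and $B$ is risk dominant. Take $h$ to be very small. The rational player can always make one convert. His difficulty is to make two at once, after which they can meet and sustain each other. Dividing his time between two learners brings their beliefs only to $1/2$.

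He can try using an accomplice. First he meets learner 1 for a long time. Then, for a time $s$, he meets learner 2 while learner 1 meets learner 3. Finally, for a time $u$, he alternates between learners 2 and 3. With a common memory, learner 1 ends the second phase with belief about $W(s)$, which must be at least $\mu$. Learners 2 and 3 end the third phase with beliefs about

$$\frac{1-W(u)}2+W(u)-W(u+s). \tag{1}$$

With exponential memory the attempt fails. Learners 2 and 3 leave the second phase with beliefs of at most $0.45$, and then approach $1/2$ from below.

Now let the weights decline linearly, so that $W(u)=(1-u)^2$ on $[0,1]$, and take $s=1/4$ and $u=1/2$. Both $W(s)$ and (1) equal $9/16$, which exceeds $0.55$. Learners 2 and 3 enter the last phase with beliefs below one-half and then see $A$ only half of the time, yet their beliefs rise above one-half. Their old observations of $B$ fade faster than their more recent observations of $A$. The next section shows that, for a common memory, the possibility of some such rebound is all that matters.

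## 4. A CHARACTERIZATION THEOREM

### 4.1. *Properties of Memories*

A memory $w$ is *anchored* if for every $p\in(0,1)$ there is a probability density $v_p$ on $(0,\infty)$ such that

$$w=p\,v_p+(1-p)\,v_p*w. \tag{2}$$

In terms of beliefs, (2) says that $x=v_p*\big(p\,o+(1-p)x\big)$. The learner's belief is an average of past impressions, each of which gives weight $p$ to an observation and weight $1-p$ to the belief he held at the time.

THEOREM. *For every even $N\ge4$ and all memories $w_1,\dots,w_n$, the limit $\mu^*=\lim_{h\to0}\mu_h$ exists and is at least $1/2$. It equals $1/2$ if and only if all learners have the same memory and that memory is anchored.*

The following standard facts, verified in the Appendix, make the condition easy to check. A memory is anchored if and only if the reciprocal of its Laplace transform is a Bernstein function, that is, a nonnegative function with a completely monotone derivative. Every log-convex memory is anchored. This covers exponentials, power laws $\alpha(1+u)^{-1-\alpha}$, and their mixtures.[^3] No memory whose tail vanishes faster than every exponential is anchored.

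[^3]: Log-convexity says that older observations lose weight at a proportionally slower rate, a form of Jost's law of forgetting (Wixted, 2004).

The proof of the theorem rests on two lemmas. The first says that an anchored memory does not rebound. I write $1_Z$ for the indicator of a set $Z$, and $y^+=\max\{y,0\}$.

LEMMA 1. *Let $w$ be anchored, let $\sigma\le1$ be a bounded measurable function on $\mathbb R$, let $Z$ be a measurable set, and let $\eta>0$. Suppose that $(w*\sigma)(t)\le-\eta$ at every $t<T$ outside $Z$ at which $\sigma(t)>0$. Then $w*\sigma\le w*1_Z$ on $(-\infty,T]$. In particular, $w*\sigma\le0$ there if $Z$ is empty.*

*Proof.* Put $y=w*\sigma$, $z=w*1_Z$, and $p=\eta/(1+\eta)$. At every $t<T$,

$$p\sigma+(1-p)y\le p1_Z+(1-p)y^+ .$$

This is immediate if $t\in Z$ or $\sigma(t)\le0$. Otherwise the left side is at most $p-(1-p)\eta=0$. Applying (2) to $y$ and to $z$, and using $z\ge0$, we obtain on $(-\infty,T]$

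$$y-z\le(1-p)\,v_p*(y^+-z)\le(1-p)\sup_{t\le T}\,(y-z)^+(t).$$

The supremum is finite, so it must be zero. QED

The second lemma says that every other memory does rebound.

LEMMA 2. *If $w$ is not anchored, there are $\eta>0$, times $0<L<t_0<t_1$ with $W(L)\le\eta/4$, and a measurable $\sigma:\mathbb R\to[-1,1]$ such that*

1. *$\sigma=-1$ on $(-\infty,L]$ and $\sigma=0$ on $(t_0,\infty)$;*
2. *$w*\sigma\le-\eta$ on $(-\infty,t_0]$, but $(w*\sigma)(t_1)\ge\eta$.*

*Proof.* For each $p$, equation (2) has the locally integrable solution

$$v=\frac1p\sum_{k\ge1}\Big(-\frac{1-p}{p}\Big)^{k-1}w^{*k},$$

where $w^{*k}$ is the $k$-fold convolution. The series converges in $L^1(e^{-\lambda u}du)$ for large $\lambda$. If $v\ge0$, then $pv\le w$, and integrating (2) shows that $v$ is a probability density. So for some $p$ the function $v$ has a negative integral over some interval $[\alpha,\tau]$.

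Let $f=1_{[0,\tau-\alpha]}$ and $y=-v*f$. Then $y$ is continuous, vanishes on $(-\infty,0]$, and satisfies $y(\tau)>0$. Convolving (2) with $f$ gives

$$y=w*\zeta,\qquad\text{where }\ \zeta=-\big(f+(1-p)y\big)/p .$$

Note that $\zeta<0$ wherever $y>0$.

Let $\kappa=y(\tau)/2$ and $\tau_0=\inf\{t:y(t)>\kappa\}$. By continuity there is $\tau_1>\tau_0$ such that $y(\tau_1)>\kappa$ and $y>0$ on $[\tau_0,\tau_1]$. Choose $\kappa'\in(\kappa,y(\tau_1))$, and let $\sigma_0$ equal $\zeta-\kappa'$ up to time $\tau_0$ and $0$ afterward. On $(-\infty,\tau_0]$ we have $w*\sigma_0=y-\kappa'\le\kappa-\kappa'<0$. Since $\sigma_0\ge\zeta-\kappa'$ up to time $\tau_1$, we also have $(w*\sigma_0)(\tau_1)\ge y(\tau_1)-\kappa'>0$.

Scale $\sigma_0$ so that it takes values in $[-1,1]$, and replace it by $-1$ before a sufficiently early time. The replacement can only lower $w*\sigma_0$, and it changes the value at $\tau_1$ as little as we like. Both inequalities thus hold with some margin $\eta>0$. Finally, translate the function to the right until it equals $-1$ up to a time $L$ with $W(L)\le\eta/4$. QED

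### 4.2. *A Manipulation Theorem*

Two further lemmas, valid for arbitrary memories, are proved in the Appendix. The first says when a group of converts can grow.

LEMMA 3. *Let $m$ be odd and $\mu<m/(m+1)-\omega(h)$. From any state with at least $m-1$ converts, some schedule converts every learner.*

With $m=1$ this gives $\mu_h\ge1/2-\omega(h)$. With $m=3$ it shows that two simultaneous converts suffice when $\mu<3/4-\omega(h)$.

The second lets us work in continuous time. An *assignment* is a matching together with a set $P$ of learners who are *asked* to play $A$. A *plan* specifies a probability distribution over assignments for each $t\in[0,T]$, measurably in $t$. Let $f_i(t)$ be the probability that $i$'s partner belongs to $P\cup\{N\}$, with $f_i=0$ before time $0$. Call $w_i*f_i$ his *planned belief*. The plan is *$\theta$-feasible* if each learner's planned belief is at least $\theta$ whenever he is asked with positive probability.

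LEMMA 4. *Fix a $\theta$-feasible plan and $\mu<\theta$. For all small $h$ there is a schedule at whose end every learner with planned belief at least $\theta$ at time $T$ is a convert.*

Lemma 4 implies that $\mu^*$ exists. A schedule that overturns $B$ for $(\mu,h)$ is a $(\mu-\omega(h))$-feasible plan whose final beliefs are all at least $\mu$. Hence $\liminf_{h'\to0}\mu_{h'}\ge\mu_h-\omega(h)$ for every $h$, and the lower and upper limits agree.

Say that a plan *attains* $\theta$ if it is $\theta$-feasible and two learners end with planned beliefs of at least $\theta$. Lemmas 3 and 4 then give

$$\mu^*\ge\min\{\theta,3/4\}\quad\text{whenever some plan attains }\theta. \tag{3}$$

PROPOSITION 1. *Suppose that two learners have different memories, or that the common memory is not anchored. Then $\mu^*>1/2$. In every game with $\mu<\mu^*$ and for all small $h$, always playing $A$ converts everyone almost surely, and a sufficiently patient rational player does not play myopically.*

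*Proof.* By Section 2 and (3), it suffices to find a plan that attains some $\theta>1/2$. Players not mentioned are matched arbitrarily.

Suppose first that $w_1\ne w_2$. The rational player's time can then be divided so that each of the two learners thinks he has received more than half, as in Dubins and Spanier (1961). Let $S=\{w_1>w_2\}$, $\alpha=\int_Sw_1$, and $\beta=\int_Sw_2<\alpha$. Define

$$\phi=\tfrac12+\tfrac12\Big(1_S-\tfrac{\alpha+\beta}2\Big),$$

which takes values in $[0,1]$. At time $T-u$, let player $N$ meet learner 1 with probability $\phi(u)$ and learner 2 otherwise. Nobody is asked. As $T\to\infty$, both final planned beliefs tend to $1/2+(\alpha-\beta)/4$.

Now suppose that the common memory $w$ is not anchored, and take $\sigma$ from Lemma 2. At each $t\in[0,t_0]$ use the following two assignments.

- With probability $(1+\sigma(t))/2$, player $N$ meets learner 2, while learner 1 is asked and meets learner 3.
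- With probability $(1-\sigma(t))/2$, player $N$ meets learner 1 and nobody is asked.

On $(t_0,t_1]$, player $N$ meets learners 2 and 3 with probability one-half each, and nobody is asked.

Learner 1 is asked only at times $t\in(L,t_0]$. His planned belief is then

$$\frac{1-(w*\sigma)(t)}2-W(t)\ \ge\ \frac12+\frac\eta4 ,$$

where the term $W(t)$ corrects for the initial history. For the other two learners, $f_2=f_3=(1+\sigma)/2$ on all of $(-\infty,t_1]$. Their planned beliefs at $t_1$ are therefore at least $1/2+\eta/2$. The plan attains $1/2+\eta/4$. QED

### 4.3. *A Nonmanipulation Theorem*

The first part of the next proposition completes the proof of the theorem. The second part needs its own argument. When $d>b$, a player who chooses $B$ gains from meeting even a lone convert, so the rational player might wish to create one.

PROPOSITION 2. *Suppose that all learners have the same anchored memory $w$.*

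1. *If $\mu>1/2+\omega(h)$, there is never more than one convert, whatever player $N$ does and however the players are matched.*
2. *If $\mu>1/2$, there is $\bar h>0$, depending only on the game and on $w$, such that myopic play is optimal for all $h<\bar h$, all $N$, and all $\delta$.*

*Proof.* (1) I show by induction on $k$ that

$$x_i(t)+x_j(t)\le1\quad\text{for all } i\ne j \text{ and } t\le kh. \tag{4}$$

This holds for $k=0$. If it holds for $k$, there is at most one convert in each period up to and including $k$. Fix $i\ne j$ and put $\sigma=o_i+o_j-1$.

If $\sigma>0$ in one of these periods, then both $i$ and $j$ see $A$, so by (F3) some third learner is a convert. Applying (4) to that learner and each of $i$ and $j$ shows that $x_i,x_j\le1-\mu$ at the start of the period. Throughout the period, therefore,

$$w*\sigma=x_i+x_j-1\le1-2\mu+2\omega(h)<0 .$$

Lemma 1 gives $w*\sigma\le0$ up to time $(k+1)h$, as required.

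(2) Let $\kappa=(\mu-1/2)/3$, and assume $\omega(h)\le\kappa$, so that (4) holds at all times. Fix any strategy for player $N$. Let $g(t)$ indicate that he plays $A$, and let $\chi_i(t)$ indicate that $i$ is a convert. Both are zero for $t<0$. For a nonnegative process $F$ that vanishes before time $0$, write

$$\langle F\rangle=E\int_0^\infty\delta^{\lfloor t/h\rfloor}F(t)\,dt .$$

Since the discount weight is nonincreasing, $\langle w*F\rangle\le\langle F\rangle$. I will show that $\langle\chi_i\rangle$ is a small multiple of $\langle g\rangle$.

Fix $i$ and define

$$e(t)=g(t)\big(1\{i\text{ meets }N\text{ at }t\}-1/n\big),\qquad \xi=w*e,\qquad Z=\{t:|\xi(t)|>\kappa\}.$$

The values of $e$ in successive periods are martingale differences with conditional variance at most $g$. Each enters $\xi(t)$ with a deterministic weight of at most $\omega(h)$. Hence $E\,\xi(t)^2\le\omega(h)\,E(w*g)(t)$, and Chebyshev's inequality gives

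$$\langle1_Z\rangle\le\kappa^{-2}\omega(h)\langle g\rangle. \tag{5}$$

Now let $\sigma=o_i-e-1/2$. When $i$ is not matched with a convert, $\sigma=g/n-1/2<0$. When he is, $\sigma\le1/2+1/n\le1$, and (4) gives $x_i\le1-\mu+\omega(h)$. If such a time lies outside $Z$, then $w*\sigma=x_i-\xi-1/2\le-\kappa$. Lemma 1, applied to each realization, gives

$$x_i-\xi-1/2\le w*1_Z\quad\text{at all times.}$$

While $i$ is a convert, $x_i\ge\mu-\omega(h)\ge1/2+2\kappa$, so either the time lies in $Z$ or $w*1_Z\ge\kappa$. Thus $\chi_i\le1_Z+\kappa^{-1}w*1_Z$, and by (5),

$$\langle\chi_i\rangle\le(1+\kappa^{-1})\kappa^{-2}\,\omega(h)\,\langle g\rangle .$$

In any period, player $N$'s payoff minus $b$ is at most

$$-(b-c)\,g+(a-c)\,1\{\text{his opponent plays }A\},$$

because $d-b<a-c$. Given the past, his opponent plays $A$ with probability $\sum_i\chi_i/n$. His expected discounted gain over myopic play is therefore at most

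$$h^{-1}\Big[-(b-c)+(a-c)(1+\kappa^{-1})\kappa^{-2}\omega(h)\Big]\langle g\rangle .$$

The bracket does not involve $N$ or $\delta$, and it is negative for small $h$. QED

*Remarks.* (1) The proof of the first part makes no use of the randomness of the matching. It applies equally to an organizer who controls both one player and who meets whom. Conversely, such an organizer can carry out the schedules of Proposition 1 without waiting for luck.

(2) The schedules that start the contagion involve at most three learners. A failure of anchoring therefore raises the boundary in every population of four or more.

## 5. HOW FAR THE BOUNDARY CAN MOVE

Write $\mu^*(w)$ for the boundary when all learners have memory $w$, with $N$ fixed.

PROPOSITION 3. *For every memory $w$,*

$$\sup_{s,u>0}\ \min\Big\{W(s),\ \frac{1+W(u)}2-W(u+s)\Big\}\ \le\ \mu^*(w)\ \le\ \frac23 .$$

*For any two memories, $|\mu^*(w)-\mu^*(w')|\le\frac12\int|w-w'|$. The range of $\mu^*(w)$ over all memories is exactly $[1/2,2/3]$.*

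*Proof.* For the upper bound, let $T$ be the start of the first period with two converts, say $i$ and $j$. Let $D$ be the set of earlier times at which both see $A$. Then

$$2\mu\le x_i(T)+x_j(T)\le1+(w*1_D)(T).$$

If $D$ is empty, then $\mu\le1/2$. Otherwise let $t$ be the start of the last period in $D$. By (F3), a third learner is a convert in that period, and he never sees $A$ during $D$. Hence $(w*1_D)(t)\le1-\mu$, and (F1) gives $(w*1_D)(T)\le1-\mu+\omega(h)$. It follows that $3\mu\le2+\omega(h)$.

For the lower bound, regard the three phases of Section 3 as a plan, with a first phase of length $L$. It attains the displayed minimum less $W(L)$. Let $L\to\infty$ and use (3) and the upper bound.

On any sequence of observations, the beliefs formed with $w$ and with $w'$ differ by at most $\varepsilon=\frac12\int|w-w'|$. By induction over periods, a schedule that overturns $B$ for $(w,\mu)$ also does so for $(w',\mu-\varepsilon)$. This gives the Lipschitz bound.

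Finally, the exponential memory has $\mu^*=1/2$ by the theorem. The uniform memory has $\mu^*=2/3$, as the choice $s=1/3$, $u=2/3$ shows. By continuity, their mixtures give every intermediate value. QED

The proposition has two consequences that point in opposite directions. The memories with $\mu^*>1/2$ form an open and dense set in the $L^1$ distance, since those of bounded support are among them. On the other hand, a memory close to an anchored one has a boundary close to $1/2$. Risk dominance is thus rarely exact, but it remains a good approximation near the familiar forgetting curves.

The bound of $2/3$ needs a common memory. Suppose that learner $i$ has an exponential memory with rate $R^i$, and that player $N$ meets learners $1,\dots,n$ in turn, spending time $R^{1/2-i}$ with learner $i$. All the final beliefs tend to one as $R\to\infty$, so by Lemma 4 the boundary does too.

## 6. FURTHER EXAMPLES

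### 6.1. *Infrequent Meetings*

The limit $h\to0$ cannot be dropped from the theorem, because a single heavily weighted observation can overshoot. With the common memory $e^{-u}$ and $\rho=e^{-h}$, beliefs follow the rule $x\mapsto\rho x+(1-\rho)o$. For heavy discounting the boundary can be found exactly.

PROPOSITION 4. *For this rule, if $\rho\le(\sqrt5-1)/2$, then $\mu_h=1/(1+\rho)$.*

*Proof.* Let $\mu_0=1/(1+\rho)$. The hypothesis says that $\rho\le\mu_0$.

Suppose that $\mu<\mu_0$. Player $N$ first raises learner 1's belief above $\mu_0$. Periods in which he meets 2 while 1 meets 3 then alternate with periods in which he meets 1. Each of the three learners sees $A$ at least every second period, and the map $x\mapsto\rho^2x+1-\rho$ has the attracting fixed point $\mu_0$. So learner 1 is a convert whenever he is needed, and learners 2 and 3 eventually become converts together. They are paired from then on. Repeat this with the remaining pairs, and convert learner 1 last.

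Suppose that $\mu>\mu_0$. Call a period *dangerous* if at its start there are distinct learners with $x_i\ge\mu$ and $x_l\ge\rho\mu$. Any period with two converts is dangerous, and period $0$ is not. Let $k$ be the first dangerous period. Since $\mu>\rho$, learner $i$ saw $A$ in period $k-1$, which he began with a belief of at least $(\mu-1+\rho)/\rho\ge\rho\mu$. If $l$ saw $B$ in that period, then $l$ was a convert in it. If $l$ saw $A$, then by (F3) a third learner was. Either way period $k-1$ was dangerous, a contradiction. QED

In particular, the rule with $\rho=1/2$ that Ellison simulates in his Table III has boundary exactly $2/3$.

### 6.2. *Critical Mass*

Suppose that $m$ learners begin with a history consisting entirely of $A$, and the others with a history consisting entirely of $B$. For odd $m$, Lemma 3 shows that everyone can be converted if $\mu<m/(m+1)-\omega(h)$. With anchored memory this is sharp as $h\to0$.

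PROPOSITION 5. *Let $m<n$ be odd, and let all learners have the same anchored memory. If $\mu>m/(m+1)+\omega(h)$, there are never more than $m$ converts.*

*Proof.* I show by induction over periods that $\sum_{i\in S}x_i\le m$ for every set $S$ of $m+1$ learners. This holds up to time $0$, and while it holds there are at most $m$ converts. Fix $S$ and put $\sigma=\sum_{i\in S}o_i-m$.

If $\sigma>0$ in some period, then the set $C$ of converts has exactly $m$ members, and the partners of the members of $S$ are precisely $C\cup\{N\}$. If $C$ were contained in $S$, the set $S\cup\{N\}$ would be matched within itself, although its size is odd. So $r=|C\setminus S|\ge1$ and $|S\setminus C|=r+1$.

At the start of the period, let $X=\sum_{i\in C}x_i\ge m\mu$. By the inductive hypothesis, each learner outside $C$ has belief at most $m-X$. Hence

$$\sum_{i\in S}x_i\le X-r\mu+(r+1)(m-X)\le m-r\big((m+1)\mu-m\big).$$

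Throughout the period, then, $w*\sigma\le m-(m+1)(\mu-\omega(h))<0$. Lemma 1 completes the induction. QED

### 6.3. *Asymmetric Games*

Let two populations of equal size be matched with each other, with the rational player in population 1. Learners in population 2 play $A$ when their beliefs are at least $\mu_1$, and learners in population 1 do so when theirs are at least $\mu_2$. Ellison (1997, Section 6.1) gives two sufficient conditions for manipulation in his setting, namely $\mu_1<1/2$ and $\mu_1+\mu_2<1$. With anchored memory and frequent meetings, there are no other cases apart from the boundaries of these.

PROPOSITION 6. *Let all learners have the same anchored memory. If $\mu_1>1/2+\omega(h)$ and $\mu_1+\mu_2>1+\omega(h)$, then no learner in population 1 ever plays $A$, and at most one learner in population 2 does so in any period.*

*Proof.* Let $i$ and $j$ range over the learners of populations 1 and 2, respectively. Suppose inductively that no $i$ is a convert in any period up to and including $k$, and that $x_i+x_j\le1$ up to time $kh$.

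Through period $k$, population 2 sees $A$ only from the rational player. Its beliefs therefore sum to at most one, and it contains at most one convert. If $i$ sees $A$ in one of these periods, he is matched with that convert. He thus begins the period with $x_i\le1-\mu_1$ and ends it with $x_i<\mu_2$. Since seeing $B$ does not raise his belief, he is not a convert in period $k+1$.

If $j$ sees $A$ in the same period as $i$, then $j$ is not the convert, and he too begins the period with a belief of at most $1-\mu_1$. Lemma 1, applied to $\sigma=o_i+o_j-1$, extends $x_i+x_j\le1$ to time $(k+1)h$. QED

### 6.4. *Dominated Strategies*

Ellison shows that a dominated strategy can help the manipulator. The proof of Proposition 2(1) limits this effect. In any finite symmetric game, suppose that $B$ is the unique best response to every belief that gives it probability at least one-half. This is the strict form of the $\frac12$-dominance of Morris *et al.* (1995).

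By continuity, there is $\mu>1/2$ such that a learner leaves $B$ only if he assigns probability at least $\mu$ to the other actions. Let $o_i$ indicate that $i$ sees any action other than $B$, and call a learner a convert when he does not play $B$. The proof then applies unchanged. With a common anchored memory and small $h$, no two learners ever leave $B$ at the same time.

## 7. CONCLUSION

In this model, with frequent meetings, what makes risk dominance the boundary is the way in which people forget. One player can show $A$ to only one learner at a time, which suggests a limit of one-half on what two learners can believe. An accomplice lets him exceed that rate for a while, but only while the two learners' beliefs are low. A common anchored memory prevents this temporary gain from carrying their beliefs past one-half later. Every other configuration of memories can be exploited.

Two questions remain open. I have not found a formula for $\mu^*(w)$ when it lies strictly between $1/2$ and $2/3$; for linear decay I know only that it is between $9/16$ and $2/3$. Nor have I shown that finite windows are the only memories that attain $2/3$.

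## APPENDIX

*Proof of Lemma 3.* Pair $m-1$ converts among themselves, and let player $N$ meet another learner until he too is a convert. If everyone is now a convert we are done. Otherwise let $C$ be this set of $m$ converts, and choose two further learners $i$ and $j$, which is possible because $n$ is odd.

First match $C\cup\{N\}$ within itself for a long time. Then repeat a cycle of $m+1$ matchings. In one of them, $C\cup\{N\}$ is again matched within itself. In each of the other $m$, a different member of $C$ meets $i$, player $N$ meets $j$, and the rest of $C$ is matched within itself. As long as the members of $C$ remain converts, each learner in $C\cup\{i,j\}$ sees $A$ in every period except possibly at one fixed position in the cycle.

The exceptional periods have total weight at most $\omega(h)+1/(m+1)$. Indeed, the most recent has weight at most $\omega(h)$. Each earlier one has at most the average weight of the block consisting of itself and the next $m$ periods, and these blocks are disjoint.

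Since $\mu<m/(m+1)-\omega(h)$, the members of $C$ remain converts if the preliminary phase is long enough. After sufficiently many cycles, $i$ and $j$ are converts as well. The hypothesis on $\mu$ also holds for $m+2$, so the argument can be repeated. QED

*Proof of Lemma 4.* Extend the plan beyond $T$ with assignments in which nobody is asked. Divide time into blocks of $\lceil h^{-1/2}\rceil$ periods. Within each block, use each assignment for a number of periods obtained by rounding its planned time, measured in periods, up or down in a way that preserves the total. An assignment with zero planned time in a block is not used there.

Let $f_i^h$ indicate that $i$'s partner in the resulting schedule is player $N$ or is asked. The integral of $f_i^h-f_i$ over any subinterval of $[0,T+1]$ is $O(h^{1/2})$. Approximating $w_i$ in $L^1$ by step functions shows that $w_i*f_i^h\to w_i*f_i$ pointwise. By (F1), the convergence is uniform on $[0,T+1]$.

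A learner who is asked in some period is asked with positive probability by the plan somewhere in the same block. Block lengths vanish with $h$. For small $h$, therefore, $w_i*f_i^h\ge\mu$ at the start of every period in which $i$ is asked. By induction over periods, $o_i\ge f_i^h$ for all $i$ and every learner who is asked is a convert. Stop at the first multiple of $h$ after $T$. The same estimate gives the conclusion. QED

*The facts stated in Section 4.1.* Write $\hat w$ for the Laplace transform of $w$. I use three standard results (Schilling *et al.*, 2010). Pointwise limits of Bernstein functions are Bernstein. If $v$ is a probability law on $[0,\infty)$, then $1-\hat v$ is Bernstein. If $\varphi$ is Bernstein and $\varphi(0+)=0$, then $1/(1+\varphi)$ is the transform of such a law.

Put $\varphi=1/\hat w-1$. Equation (2) says that $\hat v_p=1/(1+p\varphi)$. If $w$ is anchored, then $\varphi=\lim_{p\to0}(1-\hat v_p)/p$ is Bernstein. Conversely, if $\varphi$ is Bernstein, the formula defines a probability law $v_p$ satisfying (2), and this law has a density because $pv_p\le w$.

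If $w$ is log-convex, so is the sequence $\pi_k=\int_{kh}^{(k+1)h}w$, $k\ge0$. Kaluza's (1928) theorem states that a positive log-convex sequence satisfies

$$\Big(\sum_{k\ge0}\pi_kz^k\Big)^{-1}=\pi_0^{-1}-\sum_{k\ge1}r_kz^k\qquad\text{with all } r_k\ge0 .$$

Setting $z=e^{-\lambda h}$ gives a Bernstein function of $\lambda$, which converges to $1/\hat w(\lambda)$ as $h\to0$. So $w$ is anchored.

Finally, iterating (2) with $p=1/2$ gives $w\ge2^{-k}v_{1/2}^{*k}$. If $v_{1/2}$ gives mass $q>0$ to $[\varepsilon,\infty)$, then $W(k\varepsilon)\ge(q/2)^k$. The tail of an anchored memory therefore cannot vanish faster than every exponential.
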